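\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\done}{\hfill$\blacksquare$\par}
\begin{document}

\title{Sparse Maximum Likelihood Estimation \\ with Square Root Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the $\ell_1$-penalized maximum likelihood estimate of a Gaussian graphical model on $p$ nodes. If the solution has condition number $\kappa$, accelerated first order methods take about $p^3\kappa$ operations, and interior point methods about $p^6$. We give two algorithms whose cost grows only as $\sqrt{\kappa}$. The first proceeds in sweeps of $p$ independent Lasso problems of size $p$, and reaches a duality gap of $\epsilon$ in $O(\sqrt{\kappa}\log(2p\kappa/\epsilon))$ sweeps. Block coordinate descent, under any ordering of the columns, can need a number of sweeps proportional to $\kappa$. The second algorithm shares work among the sweeps, and has total complexity $p^3\sqrt{\kappa}+p^4$ up to logarithmic factors. Both bounds are global, and neither assumes sparsity or strict complementarity. They carry over to the log determinant relaxation for binary data, and the first algorithm also applies to estimation on a known graph.
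\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the missing edges are the zeros of the inverse covariance matrix. A standard way to select such a model from data is to maximize the log likelihood minus an $\ell_1$-norm penalty on that matrix. This paper is about the amount of computation needed to do so, as a function of the number of variables $p$, the accuracy $\epsilon$, and the condition number $\kappa$ of the solution.

\citet{BEA08} proposed two algorithms for the problem. They proved that block coordinate descent over the columns converges (their Theorem 3), but did not bound the number of sweeps. They also obtained a complexity estimate of $O(p^{4.5}/\epsilon)$, for fixed $\kappa$, by smoothing. The column method was developed further by \citet{FHT08}, \citet{MH12} and \citet{Lauga26}. \citet{Lu09} reduced the dependence on accuracy to $1/\sqrt{\epsilon}$. \citet{Guillot12} and \citet{DR14} proved global linear convergence for proximal gradient methods, with bounds of order $\kappa^2$ or more on the number of iterations per digit. The proximal Newton method of \citet{Hsieh14} converges quadratically near the solution, but each of its steps is a Lasso in $p(p+1)/2$ unknowns.

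The obstacle is that the Hessian of the log determinant at the solution has condition number $\kappa^2$. Acceleration \citep{Nesterov04} and well-tuned splitting \citep{GB17} take a square root of this number, which leads to $\Ot(p^3\kappa)$ operations. Here and below, $\Ot$ hides powers of $\log(2p\kappa/\epsilon)$. Interior point methods avoid the factor $\kappa$, but a single dense Newton system costs $O(p^6)$. We know of no published estimate, in terms of $p$ and $\kappa$ and with ordinary matrix multiplication, that improves on the smaller of these two.

We show that $O(\sqrt{\kappa})$ sweeps per digit are enough, and that the whole problem can be solved in $\Ot(p^3\sqrt{\kappa}+p^4)$ operations. The latter is below both estimates throughout the range $p\ll\kappa\ll p^6$. Several of our tools are known. We use Peaceman--Rachford splitting \citep{LM79} with averaged iterates \citep[see][]{Chen25a}, and the eigenvalue formula familiar from ADMM for this problem \citep{Boyd11}. The second algorithm adds the anchoring of \citet{Halpern67}, analyzed by \citet{Lieder21} and applied to Peaceman--Rachford splitting by \citet{Chen25b}, among others. It also uses a barrier inside the splitting, as in \citet{Lin21}, and the lazy matrix updates of \citet{Karmarkar84} and \citet{Vaidya89}. Our contribution is a metric in which the splitting needs only $\sqrt{\kappa}$ steps at any distance from the solution, a way to keep its steps explicit in that metric, and a bound on the total motion of the column problems.

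Section \ref{sec:problem} fixes the problem and our measure of error. Section \ref{sec:sweeps} describes the first algorithm and compares it with block coordinate descent. Section \ref{sec:barrier} describes the second algorithm and gives the complexity estimate. Section \ref{sec:binary} treats binary data and known graphs. The results are theoretical, and their proofs are in the appendices.

\section{Problem Formulation}
\label{sec:problem}

We first recall the estimator and its dual, and then introduce the quantity that both algorithms reduce.

\subsection{Problem setup.}

Let $S\succeq0$ be a $p\times p$ second moment matrix, with columns $S_j$, and let $\lambda>0$. The estimate of the inverse covariance matrix is
\begin{equation}
\Xh := \arg\max_{X\succ0}\ \log\det X-\tr(SX)-\lambda\|X\|_1,
\label{eq:primal}
\end{equation}
where $\|X\|_1=\sum_{i,j}|X_{ij}|$. Define the box
$$
\B:=\{Z\in\mathbf{R}^{p\times p}: |Z_{ij}-S_{ij}|\le\lambda \text{ for all } i,j\},
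$$
whose members need not be symmetric. The notation $W\succ0$ will always include symmetry. As shown by \citet[Section 2]{BEA08}, problem (\ref{eq:primal}) has a unique solution, and $\Xh=\Sh^{-1}$, where
\begin{equation}
\Sh:=\arg\max\{\log\det W: W\in\B,\ W\succ0\}.
\label{eq:dual}
\end{equation}
Write $\langle A,B\rangle=\tr(A^TB)$. Since $\B$ is convex and closed under transposition, the optimality condition for (\ref{eq:dual}) is
\begin{equation}
\langle\Xh,Z-\Sh\rangle\le0\quad\text{for all } Z\in\B.
\label{eq:opt}
\end{equation}
In particular, $\Sh_{kk}=S_{kk}+\lambda$. For feasible $W$, the duality gap
\begin{equation}
\gap(W):=\max_{Z\in\B}\langle Z,W^{-1}\rangle-p=\tr(SW^{-1})+\lambda\|W^{-1}\|_1-p
\label{eq:gap}
\end{equation}
bounds the suboptimality of $W$ in (\ref{eq:dual}) and of $W^{-1}$ in (\ref{eq:primal}). Given $\epsilon\in(0,1]$, we seek a feasible $W$ with $\gap(W)\le\epsilon$. We count operations in exact arithmetic and, as is usual for this problem, charge $O(p^3)$ for a symmetric eigenvalue decomposition.

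\subsection{The condition number.}
\label{ssec:kappa}

Suppose that $aI\preceq\Sh\preceq bI$ with $a>0$, and let $\kappa:=b/a$. These bounds concern the solution alone. We take $a$ and $b$ as given for now, and remove this requirement in Section \ref{ssec:convergence}. Dividing $S$ and $\lambda$ by $\sqrt{ab}$ rescales the feasible set and preserves the gap, so we assume that
$$
a=\kappa^{-1/2},\qquad b=\kappa^{1/2}.
$$

Large values of $\kappa$ occur in simple models. Let $S$ be the correlation matrix of a star, with $S_{1j}=1/3$ and $S_{jk}=1/9$ for distinct $j,k>1$, and let $\lambda\le1/4$. Put $c=(1/3-\lambda)/(1+\lambda)$. Then $\Sh/(1+\lambda)$ is the same matrix with $c$ and $c^2$ in place of $1/3$ and $1/9$. Indeed, this candidate is feasible, and its inverse is negative on the edges of the star and zero on the non-edges, so (\ref{eq:opt}) holds. Both $\Sh$ and $\Xh$ have an eigenvalue of order $p$. Thus one hub is enough to give a condition number of order $p^2$.

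\subsection{A measure of error.}

For $W\succ0$, define
$$
J(W):=\tr(W\Xh)+\tr(W^{-1}\Sh)-2p .
$$
This is twice the symmetrized Kullback--Leibler divergence between centered Gaussians with covariances $W$ and $\Sh$. Let $[W]$ be the result of clipping the eigenvalues of $W$ to $[a,b]$, and let $\Pi(W)$ be the result of clipping its entries to $\B$.

\begin{lemma}
\label{lem:J}
The function $J$ is convex, $J([W])\le J(W)$, and $J(I)\le p\sqrt{\kappa}$. If $aI\preceq G\preceq bI$ and $J(G)\le\epsilon^2/(4p^2\kappa^4)$, then $\Pi(G)\succ0$ and $\gap(\Pi(G))\le\epsilon$.
\end{lemma}

It therefore suffices to start from the identity and run
$$
N:=\lceil\log_2(2p^{3/2}\kappa^{9/4}/\epsilon)\rceil
$$
phases, each of which divides our bound on $J$ by four.

\section{Column Splitting Algorithm}
\label{sec:sweeps}

In this section we give an algorithm for (\ref{eq:dual}) built from the same kind of quadratic program as block coordinate descent.

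\subsection{Algorithm description.}

During a phase, the current covariance estimate $G$ is held fixed. It defines a norm on $p\times p$ matrices, and likewise on vectors, by
$$
\|V\|_G^2:=\tr(V^TG^{-1}V).
$$
The squared norm is a sum over columns, so projecting onto $\B$ amounts to $p$ separate quadratic programs. We call this a \emph{sweep}.

Each sweep is followed by a \emph{spectral step}, which accounts for the log determinant. Let $H:=G^{1/2}$. Given any square matrix $U$, the step finds $W\succ0$ and $K=-K^T$ such that
\begin{equation}
W+K-G\,(W^{-1}-H^{-1}KH^{-1})=U,
\label{eq:spectral}
\end{equation}
and returns $W$ together with $\F(U):=2(W+K)-U$. This is a proximal step for the function $-\log\det W+\frac12\|H^{-1/2}KH^{-1/2}\|_F^2$ of the matrix $W+K$. The penalty on the antisymmetric part is chosen to make the step explicit.

\begin{lemma}
\label{lem:spectral}
Equation (\ref{eq:spectral}) has a unique solution. Let $C$ solve $HC+CH=UH+HU^T$, and let $\psi(x)=(x+\sqrt{x^2+4})/2$ act on eigenvalues. Then the solution is given by
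$$
W=H^{1/2}\,\psi(H^{-1/2}CH^{-1/2})\,H^{1/2},\qquad HK+KH=(U-W+GW^{-1})H,
$$
and can be computed in $O(p^3)$ operations.
\end{lemma}

{\bf Initialize:} $G:=I$ and $T:=\lceil\sqrt{\kappa}\rceil$.\\
{\bf For $k=0,\ldots,N-1$}
\begin{enumerate}
\item Set $V_1:=G+I$.
\item {\bf For $t=1,\ldots,T$}
\begin{enumerate}
\item For each $j$, let $v$ be column $j$ of $V_t$, and let column $j$ of $Z_t$ be
\begin{equation}
\arg\min_z\{(z-v)^TG^{-1}(z-v):\|z-S_j\|_\infty\le\lambda\}.
\label{eq:qp}
\end{equation}
\item Apply the spectral step to $U_t:=2Z_t-V_t$, obtaining $W_t$ and $V_{t+1}:=\F(U_t)$.
\end{enumerate}
\item Replace $G$ by $[(W_1+\cdots+W_T)/T]$.
\end{enumerate}
{\bf Return} $\Pi(G)$.

\subsection{Convergence and comparison with block coordinate descent.}
\label{ssec:convergence}

\begin{theorem}
\label{thm:sweeps}
From any $G\succ0$, one phase of the column splitting algorithm divides $J(G)$ by at least four. The algorithm therefore returns a feasible point of (\ref{eq:dual}) with duality gap at most $\epsilon$ after
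$$
\lceil\sqrt{\kappa}\,\rceil\cdot\lceil\log_2(2p^{3/2}\kappa^{9/4}/\epsilon)\rceil
$$
sweeps, with $O(p^3)$ additional operations per sweep.
\end{theorem}

The reason for the square root is the following. With $\Delta=G-\Sh$, we have exactly $J(G)=\tr(\Delta G^{-1}\Delta\Xh)$, however large $\Delta$ may be. Our norm contains the factor $G^{-1}$ and omits only $\Xh$. The mismatch is thus $\kappa$ instead of $\kappa^2$, and the splitting takes its square root.

If $a$ and $b$ are unknown, we can search for them. The number $w=\tr(S)/p+\lambda$ is the mean eigenvalue of $\Sh$. For $r=1,2,\ldots$ and $i=0,\ldots,r$, run the algorithm with $a=2^{-i}w$ and $b=2^ra$, after rescaling as in Section \ref{ssec:kappa}. Stop at the first output that is positive definite and has gap at most $\epsilon$. One of the guesses is valid as soon as $2^r$ is at least twice the condition number of $\Sh$. Hence, at the price of a factor $O(\log2\kappa)$, we may take $\kappa$ to be that condition number.

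For comparison, block coordinate descent starts from $W=S+\lambda I$. An update of column $j$ replaces the off-diagonal part of row and column $j$ by the feasible $y$ minimizing $y^TM^{-1}y$, where $M$ is $W$ without row and column $j$. No rule for choosing the columns allows it to match Theorem \ref{thm:sweeps}.

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge2$ and let $p$ be a multiple of four. There are $S$ and $\lambda$ for which $\Sh$ has condition number $\kappa$, and for which block coordinate descent, in any order, needs at least
$$
\frac{p\kappa}{24}\log\frac{1}{4\kappa^2\epsilon}
$$
column updates to reach an $\epsilon$-suboptimal point of (\ref{eq:dual}).
\end{theorem}

\subsection{Interpretation as parallel penalized regression.}

The solution of (\ref{eq:qp}) is $z=v-Gy$, where $y$ solves the dual problem
$$
\min_y\ \tfrac12y^TGy-(v-S_j)^Ty+\lambda\|y\|_1 .
$$
This is a Lasso with Gram matrix $G$. The $p$ problems in a sweep share that matrix and can be solved simultaneously, like the regressions of \citet{MB06}. Theorem \ref{thm:sweeps} thus reduces the penalized likelihood problem to $O(\sqrt{\kappa})$ rounds of parallel regressions per digit of accuracy. The Gram matrix changes only $N$ times.

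\section{An Anchored Barrier Method}
\label{sec:barrier}

If each quadratic program is charged $O(p^3)$, a sweep costs $O(p^4)$. In this section we modify the algorithm so that this price is paid only once per phase, up to logarithms.

\subsection{Idea of the method.}

The box $\B$ has $m:=2p^2$ slacks $\lambda\pm(Z_{ij}-S_{ij})$, which we collect in a vector $s(Z)$. For $\nu>0$, we replace the projection onto $\B$ by
\begin{equation}
Z(V,\nu):=\arg\min_Z\ \tfrac12\|Z-V\|_G^2-\nu^2\sum_{\ell=1}^m\log s_\ell(Z).
\label{eq:barrier}
\end{equation}
The problem still separates over columns. The Hessian for one column is $G^{-1}$ plus a diagonal matrix determined by the ratios $s_\ell/\nu$. We store an approximate inverse of each Hessian, and correct it only when a ratio has changed by a constant factor. Between corrections, a column is solved in $\Ot(p^2)$ operations.

The difficulty is to keep the number of corrections from growing with the number of sweeps. To this end we pull each iterate toward the first one, and let $\nu^2$ decrease like $1/t$. With these choices, the logarithms of the $m$ ratios travel a total Euclidean distance of only $\Ot(p)$ during a phase. On average, each ratio is then corrected $\Ot(1)$ times.

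\subsection{Algorithm and complexity estimate.}

{\bf Initialize:} $G:=I$ and $T:=\lceil6\sqrt{\kappa}\rceil$.\\
{\bf For $k=0,\ldots,N-1$}
\begin{enumerate}
\item Set $V_1:=G+I$, $R:=2^{-k}\sqrt{p\kappa}$ and $\eta:=R/(5T^2)$.
\item {\bf For $t=1,\ldots,T$}
\begin{enumerate}
\item With $\nu_t:=R/\sqrt{4mt}$, compute $Z_t$ such that $\|Z_t-Z(V_t,\nu_t)\|_G\le\eta/2$.
\item Apply the spectral step to $U_t:=2Z_t-V_t$, obtaining $W_t$ and $F_t:=\F(U_t)$.
\item Set $V_{t+1}:=(V_1+tF_t)/(t+1)$.
\end{enumerate}
\item Replace $G$ by $[\sum_ttW_t/\sum_tt]$.
\end{enumerate}
{\bf Return} $\Pi(G)$.

Step 2(a) is carried out by following the solution of (\ref{eq:barrier}) from one sweep to the next, as specified in Appendix \ref{app:tracking}.

\begin{theorem}
\label{thm:complexity}
The anchored barrier method returns a feasible point of (\ref{eq:dual}) with duality gap at most $\epsilon$ in
$$
\Ot(p^3\sqrt{\kappa}+p^4)
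$$
operations, using ordinary matrix multiplication. With fast rectangular matrix multiplication, the term $p^4$ can be replaced by $p^{3.55}$.
\end{theorem}

Again $a$ and $b$ need not be known. We use the search of Section \ref{ssec:convergence}, and abandon any run that exceeds its operation budget.

For $\kappa=p^2$ the estimate is $\Ot(p^4)$, against $\Ot(p^5)$ for accelerated first order methods. For $\kappa=p^3$ it is $\Ot(p^{4.5})$, where both earlier estimates are of order $p^6$. A gain remains if every method may use fast multiplication with exponent $\omega\approx2.37$: our bound is then below both $p^\omega\kappa$ and $p^{2\omega}$ for $p^{1.3}\le\kappa\le p^{3.4}$.

For $\kappa\le p$, Theorem \ref{thm:complexity} does not improve on first order methods. The method also stores $O(p^3)$ numbers, and we have not tried to make its constants small. We do not prove that $\sqrt{\kappa}$ is the best possible dependence.

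\section{Binary Variables and Known Graphs}
\label{sec:binary}

Our proofs use little about the box beyond condition (\ref{eq:opt}). In this section we apply them to two related problems.

\subsection{Binary data.}

For data in $\{-1,1\}^p$, \citet[Theorem 6]{BEA08} use the relaxation of \citet{WJ06} to reduce approximate sparse maximum likelihood estimation to
\begin{equation}
\max\{\log\det W: W\succ0,\ W_{kk}=S_{kk}+\tfrac13,\ |W_{kj}-S_{kj}|\le\lambda\text{ for }k\ne j\}.
\label{eq:binary}
\end{equation}
Let $\B$, $\Sh$ and $\kappa$ now refer to this problem, and define the gap by the first expression in (\ref{eq:gap}).

\begin{theorem}
\label{thm:binary}
A feasible point of (\ref{eq:binary}) with gap at most $\epsilon$ can be computed in $O(\sqrt{\kappa}\log(2p\kappa/\epsilon))$ sweeps, or in $\Ot(p^3\sqrt{\kappa}+p^4)$ operations.
\end{theorem}

\subsection{Estimation on a known graph.}

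When the graph is given, the maximum likelihood estimate $\Sh$ maximizes $\log\det W$ subject to $W_{ij}=S_{ij}$ on the edges and the diagonal. Cyclic algorithms for this problem are studied by \citet{SK86} and \citet{HL24}. Here the column problems are linear systems, and no barrier is needed.

\begin{theorem}
\label{thm:graph}
Suppose the graph has degrees $d_1,\ldots,d_p$, the estimate exists, and bounds $aI\preceq\Sh\preceq bI$ with $b/a=\kappa$ are given. Then a matrix $G\succ0$ with $J(G)\le\epsilon$ can be computed in
$$
O\Big(\big(p^3\sqrt{\kappa}+\textstyle\sum_jd_j^3\big)\log(2p\kappa/\epsilon)\Big)
$$
operations.
\end{theorem}

In particular, if all degrees are $O(p^{2/3})$, we gain a factor of $\sqrt{\kappa}$ over the first order estimate for every value of $\kappa$.

\appendix

\section{Proof of the bounds on the number of sweeps}

We use repeatedly the identity
\begin{equation}
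\|Z+GY\|_G^2-\|Z-GY\|_G^2=4\langle Z,Y\rangle,
\label{eq:polar}
\end{equation}
and the two reference points $V^*:=\Sh+G\Xh$ and $U^*:=\Sh-G\Xh$. Expanding the products shows that, with $\Delta=W-\Sh$,
\begin{equation}
J(W)=\langle W-\Sh,\Xh-W^{-1}\rangle=\tr(\Delta W^{-1}\Delta\Xh)\ge0 .
\label{eq:Jforms}
\end{equation}
Also, every eigenvalue $x$ of $\Xh$ satisfies
\begin{equation}
(1-x)^2/x=x+1/x-2\le\max(x,1/x)\le\sqrt{\kappa}.
\label{eq:scalar}
\end{equation}

{\bf Proof of Lemma \ref{lem:J}:}

Convexity follows from that of $W\mapsto\tr(W^{-1}\Sh)$, and the bound on $J(I)$ follows from (\ref{eq:scalar}). If $W$ has eigenvalues $w_i$ and orthonormal eigenvectors $u_i$, then
$$
J(W)+2p=\sum_i(\alpha_iw_i+\beta_i/w_i),\qquad \alpha_i=u_i^T\Xh u_i,\quad\beta_i=u_i^T\Sh u_i .
$$
Each term is convex in $w_i$, with its minimum at $\sqrt{\beta_i/\alpha_i}\in[a,b]$. Clipping $w_i$ to $[a,b]$ therefore cannot increase it.

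For the last claim, (\ref{eq:Jforms}) gives $J(G)\ge\|G-\Sh\|_F^2/b^2$. The matrix $W=\Pi(G)$ is symmetric, and since $\Sh\in\B$,
$$
\|W-\Sh\|_F\le\|G-\Sh\|_F\le\frac{b\epsilon}{2p\kappa^2}=\frac{a\epsilon}{2p\kappa}\le\frac a2 .
$$
Hence $W\succeq(a/2)I$, and $\|W^{-1}-\Xh\|_F\le2a^{-2}\|W-\Sh\|_F\le\epsilon/(pb)$. As $S\succeq0$, every entry of every $Z\in\B$ is at most $\max_kS_{kk}+\lambda=\max_k\Sh_{kk}\le b$ in absolute value. By (\ref{eq:opt}) we have $\langle Z,\Xh\rangle\le p$, and so
$$
\langle Z,W^{-1}\rangle-p\le\langle Z,W^{-1}-\Xh\rangle\le pb\cdot\epsilon/(pb)=\epsilon .
$$
\done

{\bf Proof of Lemma \ref{lem:spectral}:}

In an eigenbasis of $H$, the map $C\mapsto HC+CH$ multiplies each entry by a sum of two positive eigenvalues. It can thus be inverted in $O(p^3)$ operations, and its inverse preserves both symmetry and antisymmetry. In particular, $C$ is symmetric.

Since $\psi>0$ and $\psi(x)-1/\psi(x)=x$, the stated $W$ is positive definite and satisfies $W-HW^{-1}H=C$. For $B:=(U-W+GW^{-1})H$, it follows that
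$$
B+B^T=UH+HU^T-(HC+CH)=0 .
$$
So the solution of $HK+KH=B$ is antisymmetric. Multiplying this equation on the right by $H^{-1}$ gives (\ref{eq:spectral}).

Now take any solutions $(W,K)$ and $(W',K')$ for inputs $U$ and $U'$. Put $Z=W+K$ and $Y=W^{-1}-H^{-1}KH^{-1}$, so that $U=Z-GY$ and $F:=2Z-U=Z+GY$. Define $Z'$, $Y'$ and $F'$ in the same way. Symmetric and antisymmetric matrices are orthogonal, so
$$
\langle Z-Z',Y-Y'\rangle=\langle W-W',W^{-1}-W'^{-1}\rangle-\|H^{-1/2}(K-K')H^{-1/2}\|_F^2 .
$$
The first term on the right equals $-\|W^{-1/2}(W-W')W'^{-1/2}\|_F^2$. By (\ref{eq:polar}),
\begin{equation}
\|F-F'\|_G^2\le\|U-U'\|_G^2-4\|W^{-1/2}(W-W')W'^{-1/2}\|_F^2 .
\label{eq:nonexp}
\end{equation}
If $U=U'$, then $F=F'$ and hence $Z=Z'$, which proves uniqueness. \done

Inequality (\ref{eq:nonexp}) shows that $\F$ is nonexpansive in $\|\cdot\|_G$. For the input $U^*$ the solution is $(\Sh,0)$, and $\F(U^*)=V^*$. Therefore
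\begin{equation}
\|\F(U)-V^*\|_G^2\le\|U-U^*\|_G^2-4J(W).
\label{eq:gain}
\end{equation}

{\bf Proof of Theorem \ref{thm:sweeps}:}

Let $\Delta=G-\Sh$. The starting point of the phase satisfies
$$
V_1-V^*=G+I-\Sh-G\Xh=\Delta(I-\Xh).
$$
By (\ref{eq:scalar}), $(I-\Xh)^2\preceq\sqrt{\kappa}\,\Xh$. Since $\Delta G^{-1}\Delta\succeq0$, we obtain from (\ref{eq:Jforms}) that
\begin{equation}
\|V_1-V^*\|_G^2=\tr\big(\Delta G^{-1}\Delta(I-\Xh)^2\big)\le\sqrt{\kappa}\,J(G).
\label{eq:start}
\end{equation}

Next let $Y_t=G^{-1}(V_t-Z_t)$, so that $V_t=Z_t+GY_t$ and $U_t=Z_t-GY_t$. Optimality in (\ref{eq:qp}) gives $\langle Y_t,\Sh-Z_t\rangle\le0$. Adding (\ref{eq:opt}) with $Z=Z_t$, we find $\langle Z_t-\Sh,Y_t-\Xh\rangle\ge0$. By (\ref{eq:polar}), this means that $\|U_t-U^*\|_G\le\|V_t-V^*\|_G$. Together with (\ref{eq:gain}),
$$
\|V_{t+1}-V^*\|_G^2\le\|V_t-V^*\|_G^2-4J(W_t).
$$
We sum over $t$ and use (\ref{eq:start}) and Lemma \ref{lem:J}. The next estimate $G^+$ satisfies
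$$
J(G^+)\le\frac1T\sum_{t=1}^TJ(W_t)\le\frac{\sqrt{\kappa}}{4T}J(G)\le\frac14J(G).
$$
After $N$ phases, $J(G)\le4^{-N}p\sqrt{\kappa}\le\epsilon^2/(4p^2\kappa^4)$, and Lemma \ref{lem:J} bounds the gap. \done

{\bf Proof of Theorem \ref{thm:lower}:}

Let $\lambda=1/\kappa$, and let $E$ be the $2\times2$ matrix of ones. Take $S$ block diagonal, with $p/4$ copies of
$$
\begin{pmatrix}E&\lambda E\\ \lambda E&E\end{pmatrix}\succeq0 .
$$
Each block contains two pairs of variables. Call the entries joining the two pairs \emph{cross entries}; their feasible range is $[0,2\lambda]$. The block diagonal matrix with $p/2$ blocks $(1-\lambda)E+2\lambda I$ is feasible and satisfies (\ref{eq:opt}), so it is $\Sh$. Its eigenvalues are $2$ and $2\lambda$.

Let $\rho=(1-\lambda)/(1+\lambda)$. We claim that the iterates are positive definite, that entries between different $4\times4$ blocks stay zero, and that the cross entries of a block lie in $[\rho^q\lambda,\lambda]$ once it has received $q$ updates. This holds initially. Suppose that column $j$ is updated, and let $j'$ be the other member of its pair. By the Cauchy--Schwarz inequality,
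$$
y_{j'}^2\le(1+\lambda)\,y^TM^{-1}y .
$$
The unique minimizer of $y^TM^{-1}y$ on the half-space $y_{j'}\ge1-\lambda$ is therefore $\rho$ times column $j'$ of $M$. By the induction hypothesis this vector is feasible, so it is the update. Its Schur complement is $(1+\lambda)(1-\rho^2)>0$, and the claim follows.

The determinant of a $4\times4$ block equals the product of the determinants of its two pairs, times $(1-c_1^2)(1-c_2^2)$, where $c_1\ge c_2$ are the canonical correlations between the pairs. Each pair has determinant at most $4\lambda$, which is its value in $\Sh$. Moreover $c_1\ge\rho^q\lambda/(1+\lambda)$. Each block thus contributes at least $c_1^2\ge\rho^{2q}\lambda^2/4$ to the suboptimality. Since $\log(1/\rho)\le3\lambda$ for $\lambda\le1/2$, each of the $p/4$ blocks needs $q\ge(\kappa/6)\log(1/(4\kappa^2\epsilon))$. \done

\section{Proof of the complexity estimate}

We analyze one phase of the anchored barrier method. Assume that
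$$
aI\preceq G\preceq bI,\qquad J(G)\le4^{-k}p\sqrt{\kappa}=R^2/\sqrt{\kappa},
$$
as is the case for $k=0$. Then $\|V_1-V^*\|_G\le R$ by (\ref{eq:start}).

\subsection{Preliminaries.}

Let $\Phi(Z)=-\sum_\ell\log s_\ell(Z)$. The point $Z=Z(V,\nu)$ is characterized by $V=Z+GY$ with $Y=\nu^2\nabla\Phi(Z)$. By the implicit function theorem, it is a smooth function of $(V,\nu)$. Define
$$
U(V,\nu):=2Z-V=Z-GY,\qquad \xi(V,\nu):=\log(s(Z)/\nu)\in\mathbf{R}^m,
$$
where the logarithm acts on each entry. For a line segment in the variables $(V,\nu)$, parametrized linearly by $\tau\in[0,1]$, we call $A:=\int_0^1\|\dot\xi\|_2^2\,d\tau$ its \emph{action}.

\begin{lemma}
\label{lem:barrier}
For all $V$ and $\nu>0$,
\begin{equation}
\|U(V,\nu)-U^*\|_G^2\le\|V-V^*\|_G^2+4m\nu^2 .
\label{eq:bias}
\end{equation}
If $\nu\ge\nu'>0$, the action $A$ of the segment from $(V,\nu)$ to $(V',\nu')$ satisfies
\begin{equation}
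\|U(V',\nu')-U(V,\nu)\|_G^2+4\nu'^2A\le\|V'-V\|_G^2+4m(\nu-\nu')^2 .
\label{eq:action}
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:barrier}:}

The slacks are affine in $Z$, so
$$
\langle Z-\Sh,Y\rangle=\nu^2\sum_\ell\big(s_\ell(\Sh)/s_\ell(Z)-1\big)\ge-m\nu^2 .
$$
With (\ref{eq:opt}), this gives $\langle Z-\Sh,Y-\Xh\rangle\ge-m\nu^2$, and (\ref{eq:bias}) follows from (\ref{eq:polar}).

Along the segment, $s_\ell=\nu(\tau)e^{\xi_\ell}$ and $\nu(\tau)^2/s_\ell=\nu(\tau)e^{-\xi_\ell}$. Hence
$$
\langle\dot Z,\dot Y\rangle=-\sum_\ell\dot s_\ell\,\frac{d}{d\tau}\frac{\nu(\tau)^2}{s_\ell}
=-\sum_\ell(\dot\nu+\nu(\tau)\dot\xi_\ell)(\dot\nu-\nu(\tau)\dot\xi_\ell)
=\nu(\tau)^2\|\dot\xi\|_2^2-m\dot\nu^2 .
$$
By (\ref{eq:polar}), $\|\dot U\|_G^2+4\nu(\tau)^2\|\dot\xi\|_2^2=\|\dot V\|_G^2+4m\dot\nu^2$. The right side is constant in $\tau$. We integrate, using $\nu(\tau)\ge\nu'$ and $\|\int_0^1\dot U\|_G^2\le\int_0^1\|\dot U\|_G^2$. \done

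\subsection{Progress and motion during a phase.}

\begin{lemma}
\label{lem:phase}
The next estimate satisfies $J(G^+)\le R^2/(4\sqrt{\kappa})$, and $\|V_t-V^*\|_G^2\le3R^2$ for all $t$. Moreover, let $A_t$ be the action of the segment from $(V_{t-1},\nu_{t-1})$ to $(V_t,\nu_t)$, and let $h_t=\sum_{i\le t}1/i$. Then
$$
\sum_{t=2}^T\sqrt{A_t}\le\sqrt{61\,m}\;h_T^{3/2}.
$$
\end{lemma}

{\bf Proof of Lemma \ref{lem:phase}:}

Let $D_t=\|V_t-V^*\|_G^2$, so that $D_1\le R^2$. Suppose that $D_t\le3R^2$. By (\ref{eq:bias}),
$$
\|U(V_t,\nu_t)-U^*\|_G^2\le D_t+R^2/t\le4R^2 .
$$
The computed $U_t$ is within $\eta$ of $U(V_t,\nu_t)$, and $4R\eta+\eta^2\le R^2/t$. So (\ref{eq:gain}) gives
\begin{equation}
\|F_t-V^*\|_G^2\le D_t+2R^2/t-4J(W_t)\le5R^2 .
\label{eq:Fbound}
\end{equation}
By convexity of the squared norm,
$$
(t+1)D_{t+1}\le D_1+t\|F_t-V^*\|_G^2\le tD_t+3R^2-4tJ(W_t).
$$
Thus $D_{t+1}\le3R^2$, which completes the induction. Summing over $t$ yields $4\sum_ttJ(W_t)\le(3T+1)R^2$. By Lemma \ref{lem:J},
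$$
J(G^+)\le\frac{(3T+1)R^2}{2T(T+1)}\le\frac{3R^2}{2T}\le\frac{R^2}{4\sqrt{\kappa}} .
$$

We turn to the motion. Define
$$
e_t:=\frac{t+1}{R}\|V_{t+1}-V_t\|_G,\qquad q_t:=\frac tR\|U(V_t,\nu_t)-U(V_{t-1},\nu_{t-1})\|_G .
$$
By (\ref{eq:Fbound}), $\|F_t-V_1\|_G\le4R$ for all $t$, and in particular $e_1\le4$. For $t\ge2$, step 2(c) implies
$$
(t+1)(V_{t+1}-V_t)=t(F_t-F_{t-1})+(F_{t-1}-V_1)/t .
$$
Since $\F$ is nonexpansive and $2t\eta/R\le1/t$, it follows that
\begin{equation}
e_t\le q_t+5/t .
\label{eq:rec1}
\end{equation}
For $t\ge2$ we also have $(t-1)^{-1/2}-t^{-1/2}\le t^{-3/2}$, so $4m(\nu_{t-1}-\nu_t)^2\le R^2/t^3$. Multiplying (\ref{eq:action}) by $t^2/R^2$ gives
\begin{equation}
q_t^2+tA_t/m\le e_{t-1}^2+1/t .
\label{eq:rec2}
\end{equation}

If $e_{t-1}\le6h_{t-1}$, then (\ref{eq:rec2}) gives $q_t\le6h_{t-1}+1/t$, and (\ref{eq:rec1}) gives $e_t\le6h_t$. By induction these bounds hold for all $t\ge2$. Squaring (\ref{eq:rec1}) now yields
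$$
e_t^2\le q_t^2+(60h_{t-1}+35/t)/t\le q_t^2+60h_T/t .
$$
We substitute this into (\ref{eq:rec2}) to obtain $tA_t/m\le e_{t-1}^2-e_t^2+61h_T/t$. Therefore
$$
\sum_{t=2}^TtA_t\le m\big(16+61h_T(h_T-1)\big)\le61\,m\,h_T^2 .
$$
Finally, $(\sum_t\sqrt{A_t})^2\le h_T\sum_ttA_t$ by the Cauchy--Schwarz inequality. \done

\subsection{Following the column problems.}
\label{app:tracking}

We now specify step 2(a). For every $\nu$ we have $Z(S,\nu)=S$, which gives a starting point. Let $\nu_0=2^r\nu_1$, where $r\ge0$ is the least integer for which $\nu_0\ge\|V_1-S\|_G$. We follow $Z(V,\nu)$ along the polygon with vertices
$$
(S,\nu_0),\ (V_1,\nu_0),\ (V_1,\nu_0/2),\ \ldots,\ (V_1,\nu_1),\ (V_2,\nu_2),\ \ldots,\ (V_T,\nu_T).
$$
Each vertex is known by the time we set out toward it. On each segment $\nu$ is nonincreasing, and it falls by a factor of at most two.

Every $Z\in\B$ has $\|Z-V_1\|_G\le3pb/\sqrt a$. Also $\|V_t-V_1\|_G\le3R$, and $\epsilon/(2p\kappa^2)\le R\le\sqrt{p\kappa}$. Consequently, for $Z\in\B$ and $(V,\nu)$ on the polygon,
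\begin{equation}
\|Z-V\|_G,\quad\nu,\quad1/\nu,\quad1/\eta\quad\text{are all at most }(2p\kappa/\epsilon)^{O(1)}.
\label{eq:poly}
\end{equation}
In particular $r=\Ot(1)$, and the polygon has $\Ot(\sqrt{\kappa})$ segments.

By (\ref{eq:action}), each of the first $r+1$ segments has action at most $m$. With Lemma \ref{lem:phase}, the sum of $\sqrt A$ over all segments is $\Ot(p)$. This sum bounds the Euclidean length of the curve traced by $\xi$. Let $L_j$ be the length of the curve traced by the $2p$ coordinates of $\xi$ that belong to column $j$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{j=1}^pL_j\le\sqrt p\int\|\dot\xi\|_2=\Ot(p^{3/2}).
\label{eq:length}
\end{equation}

\begin{lemma}
\label{lem:track}
Given $G^{-1}$ and $(G^{-1}+2\nu_0^2\lambda^{-2}I)^{-1}$, column $j$ of $Z(V,\nu)$ can be computed at the successive vertices, to accuracy $\eta/(2\sqrt p)$ in $\|\cdot\|_G$, using $\Ot(p^2(\sqrt{\kappa}+L_j))$ operations and $O(L_j)$ updates of a stored $p\times p$ inverse. Together these updates account for $O(\sqrt p\,L_j)$ changes to diagonal entries of the matrix being inverted.
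\end{lemma}

{\bf Proof of Lemma \ref{lem:track}:}

We restrict all notation to column $j$, and write $v(\tau)$, $\nu(\tau)$, $z(\tau)$ and $\xi(\tau)$ for the exact quantities along the polygon. The Hessian of the column objective at a point $z$ is $P(\log(s(z)/\nu))$, where
$$
P(\xi):=G^{-1}+\diag\big(e^{-2\xi_i^+}+e^{-2\xi_i^-}\big)_{i=1}^p
$$
and $\pm$ labels the two slacks of coordinate $i$. For points in the open box, put
$$
d(z,z'):=\|\log s(z)-\log s(z')\|_\infty .
$$

At the current parameter $\tau$ we hold a point $\tilde z$ in the open box, a vector $\bar\xi$, and the inverse of $P:=P(\bar\xi)$. With $\tilde\xi:=\log(s(\tilde z)/\nu(\tau))$, we maintain
\begin{equation}
\|\tilde z-z(\tau)\|_G\le\frac{\eta}{2\sqrt p},\qquad d(\tilde z,z(\tau))\le\frac1{10},\qquad\|\tilde\xi-\bar\xi\|_\infty\le2 .
\label{eq:invariant}
\end{equation}
At the start, $\tilde z=S_j$ and $\bar\xi=\tilde\xi$.

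\emph{A trial move.} Let $\tau'$ be a later parameter on the same segment. The set $Q=\{z:d(z,\tilde z)\le2\}$ is a product of compact intervals. In the objective at $\tau'$, replace the barrier for each coordinate, outside its interval, by its second order Taylor polynomial at the nearer endpoint. The resulting function is twice continuously differentiable on $\mathbf{R}^p$. Since $2+2+\log2<5$, its Hessian lies between $e^{-10}P$ and $e^{10}P$ everywhere. Let $z^\circ$ be its minimizer. The two objectives are strictly convex and have the same gradient on $Q$. So $z^\circ=z(\tau')$ whenever either of these points lies in $Q$.

Starting from $\tilde z$, we apply gradient descent to the modified objective, with preconditioner $P^{-1}$ and step size $e^{-10}$. Each step costs $O(p^2)$ and shrinks $\|P^{1/2}(z-z^\circ)\|_2$ by an absolute constant factor. This distance is within constant factors of the computable quantity $\|P^{-1/2}g\|_2$, where $g$ is the gradient at $z$. The matrix $P$ dominates each of its two summands, so at the initial point
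$$
\|P^{-1/2}g\|_2\le\|\tilde z-v(\tau')\|_G+O(\nu(\tau)\sqrt p).
$$
By (\ref{eq:poly}), after $\Ot(1)$ steps we have a point $z'$ with
$$
\|P^{1/2}(z'-z^\circ)\|_2\le\min\{\eta/(2\sqrt p),\ \nu(\tau)/1000\}.
$$
The diagonal summand of $P$ has $i$th entry at least $e^{-4}\nu(\tau)^2/s_i^\pm(\tilde z)^2$, for both signs. Hence $|z_i'-z_i^\circ|\le e^2s_i^\pm(\tilde z)/1000$. If either $z'$ or $z^\circ$ lies in $Q$, its slacks are at least $e^{-2}s(\tilde z)$. As $e^4/1000<0.06$, both points are then in the open box, and $d(z',z^\circ)\le1/10$.

We accept the move if $z'$ is in the open box and $d(z',\tilde z)\le3/2$. In that case $d(z^\circ,\tilde z)\le1.6$, so $z^\circ=z(\tau')$. Setting $\tilde z:=z'$ and $\tau:=\tau'$ then preserves the first two conditions in (\ref{eq:invariant}). A rejected move leaves the state unchanged.

Suppose that $\|\xi(\tau')-\xi(\tau)\|_\infty\le1/2$ before a trial. Then $d(z(\tau'),\tilde z)\le1/2+\log2+1/10<1.3$. It follows that $z^\circ=z(\tau')$ and $d(z',\tilde z)<1.4$, so the move is accepted.

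\emph{The number of trials.} To cross a parameter interval, we first try a single move. If it is rejected, we cross the two halves in turn by the same rule. We apply this rule to each segment. We have just seen that the curve $\xi$ has length more than $1/2$ on any rejected interval. On a segment of action $A$, its length over an interval of size $2^{-i}$ is at most $\sqrt{2^{-i}A}$. So the recursion has depth $O(\log(2+A))=\Ot(1)$. Rejected intervals of equal depth do not overlap, and hence number at most $2L_j$ over the whole polygon. There are therefore $\Ot(\sqrt{\kappa}+L_j)$ trials, each costing $\Ot(p^2)$.

\emph{The updates.} After an accepted move, we test whether $\|\tilde\xi-\bar\xi\|_\infty>2$. If so, we reset $\bar\xi_\ell:=\tilde\xi_\ell$ for every $\ell$ with $|\tilde\xi_\ell-\bar\xi_\ell|>1$, and update $P^{-1}$. This restores (\ref{eq:invariant}) and leaves $\|\tilde\xi-\bar\xi\|_\infty\le1$.

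Recall that $\|\tilde\xi-\xi\|_\infty\le1/10$ at every accepted parameter. When an update occurs, some coordinate of $\xi$ has therefore moved by at least $4/5$ since the previous update, or since the start. So there are at most $5L_j/4$ updates. Similarly, a coordinate is reset only after it has itself moved by $4/5$ since its last reset. The number of resets is thus at most $\frac54\int\|\dot\xi\|_1\le\frac54\sqrt{2p}\,L_j$. Each reset changes one diagonal entry of $P$. \done

\subsection{Total cost.}

{\bf Proof of Theorem \ref{thm:complexity}:}

Lemma \ref{lem:track} supplies the accuracy required in step 2(a). By Lemma \ref{lem:phase} and the clipping in step 3, the assumptions at the head of this appendix pass from each phase to the next. After $N$ phases, Lemma \ref{lem:J} shows that the output is feasible and has gap at most $\epsilon$.

In one phase, the spectral steps and the two initial inverses cost $O(p^3\sqrt{\kappa})$. By Lemma \ref{lem:track} and (\ref{eq:length}), the trial moves for all columns cost $\Ot(p^3\sqrt{\kappa}+p^{3.5})$. There are $\Ot(p^{3/2})$ updates, comprising $\Ot(p^2)$ changes of diagonal entries. The Sherman--Morrison formula handles each change in $O(p^2)$ operations, for a total of $\Ot(p^4)$. Since $N=\Ot(1)$, this proves the first claim.

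For the second claim we use the following result of \citet{LeGall12}: a $p\times\lceil\sqrt p\rceil$ matrix and a $\lceil\sqrt p\rceil\times p$ matrix can be multiplied in $O(p^{2.05})$ operations. Split each update into as few groups of at most $\lceil\sqrt p\rceil$ changes as possible. This gives $\Ot(p^{3/2})$ groups in a phase. By the Woodbury formula, a group requires one such product and $O(p^2)$ further operations. The updates then cost $\Ot(p^{3.55})$ in all. \done

\section{Proof of the extensions}

{\bf Proof of Theorem \ref{thm:binary}:}

If $\lambda\ge\max_kS_{kk}$, then $\diag(S_{kk}+1/3)$ is feasible, and it is optimal by Hadamard's inequality. Otherwise, all entries of members of $\B$ are at most $2b$ in absolute value. Lemma \ref{lem:J} then holds with gap at most $2\epsilon$, so we run the algorithms with $\epsilon/2$. Condition (\ref{eq:opt}) holds for the new box, and the proof of Theorem \ref{thm:sweeps} is unchanged.

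In (\ref{eq:barrier}) we fix the diagonal of $Z$ and keep only the $m=2p(p-1)$ off-diagonal slacks (the case $p=1$ is trivial). This adds a diagonal matrix of multipliers to $Y$. That matrix is orthogonal to both $Z-\Sh$ and $\dot Z$, so Lemmas \ref{lem:barrier} and \ref{lem:phase} hold as before. The polygon starts from the center $S+I/3$ of the new box. Lemma \ref{lem:track} is applied to the $p-1$ free coordinates of column $j$, with row and column $j$ deleted from $P$. Each initial inverse is obtained from the common one by a Schur complement, in $O(p^2)$ operations. \done

{\bf Proof of Theorem \ref{thm:graph}:}

Let $\B$ be the set of square matrices that agree with $S$ on the edges and the diagonal. Since $\Xh$ vanishes elsewhere, (\ref{eq:opt}) holds with equality. The first three claims of Lemma \ref{lem:J} do not involve $\B$. The contraction in Theorem \ref{thm:sweeps} uses only (\ref{eq:opt}) and the fact that a sweep is the projection onto $\B$ in $\|\cdot\|_G$. Hence $\lceil\log_4(p\sqrt{\kappa}/\epsilon)\rceil$ phases give $J(G)\le\epsilon$.

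Let $E_j$ consist of node $j$ and its neighbors. The projection of column $j$ is
$$
z=v-G_{\cdot E_j}(G_{E_jE_j})^{-1}(v-S_j)_{E_j}.
$$
We factor each $G_{E_jE_j}$ once per phase, at a cost of $O((d_j+1)^3)$. Every sweep and every spectral step then costs $O(p^3)$. \done

\end{document}
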